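\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\DC}{C^{\triangle}}
\newcommand{\val}{\operatorname{val}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\begin{document}

\title[Random Edge on Dual Cyclic Polytopes]{The Random Edge Simplex Algorithm on Dual Cyclic Polytopes Is Linear Exactly up to Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gillmann proved that the random edge pivot rule needs $O(n)$ expected steps on every acyclic unique sink orientation of a dual cyclic $4$-polytope with $n$ facets. We determine all dimensions in which this statement holds: it is true for dual cyclic $d$-polytopes if and only if $d\le5$. The linear bound extends further to the product of a dual cyclic $4$-polytope with any fixed simple polytope. For every $d\ge6$ we construct orientations that force $\Omega(n^{3/2})$ expected steps, and for $d\ge 6r+2$ orientations that force $\Omega(n^{r+1}/\log^r n)$.
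\end{abstract}

\maketitle

\section{Introduction}

The simplex algorithm optimizes a linear function over a simple polytope by walking along improving edges. A \emph{pivot rule} says which improving edge to take. Since the examples of Klee and Minty \cite{KM72}, most deterministic rules have been shown to produce exponentially long walks. Randomization helps: the random facet rule needs only a subexponential expected number of steps \cite{Kalai92,MSW96}.

That bound uses little geometry. It holds for every acyclic orientation of the graph in which each face has exactly one sink. Such \emph{acyclic unique sink orientations} (AUSOs) go back to Kalai \cite{Kalai88} and Williamson Hoke \cite{WH88}, and every generic linear function induces one.

\subsection*{Random edge}
The \emph{random edge} rule follows an outgoing edge chosen uniformly at random. G\"artner and Kaibel \cite{GK07} bounded its expected number of steps by $13N/\sqrt d$ on simple $d$-polytopes with $N$ vertices. When the dimension grows, the rule can be superpolynomial, both on AUSOs of cubes \cite{MS06,HZ16} and on linear programs \cite{FHZ11}. Polytopes with few facets are treated in \cite{Getal03,Milatz18}.

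\subsection*{Fixed dimension}
We fix $d$ and let the number $n$ of facets grow. For $d\le3$ there are only $O(n)$ vertices, and the question is the constant factor \cite{KMSZ05}. In general the largest possible number of vertices is $\Theta(n^{\lfloor d/2\rfloor})$, attained by the dual cyclic polytope $\DC_d(n)$. Gillmann \cite{Gillmann06} proved that random edge takes only $O(n)$ expected steps on every AUSO of $\DC_4(n)$. We ask in which dimensions the same is true. We know of no published bound for $\DC_d(n)$ with $d\ge5$ that decides this.

\subsection{Results}
Let $R_d(n)$ be the largest expected number of steps of random edge, taken over all AUSOs of $\DC_d(n)$ and all starting vertices.

\begin{theorem}\label{thm:main}
Fix $d\ge2$. Then $R_d(n)=O(n)$ if and only if $d\le5$. More precisely:
\begin{enumerate}
\item[(a)] If $d\le5$, then $R_d(n)=\Theta(n)$.
\item[(b)] If $d\ge6$, then $R_d(n)=\Omega(n^{3/2})$.
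\item[(c)] If $d\ge6r+2$ for an integer $r\ge1$, then $R_d(n)=\Omega(n^{r+1}/\log^r n)$.
\end{enumerate}
\end{theorem}

In particular, random edge is linear for every generic linear objective function on every realization of a dual cyclic $5$-polytope. The lower bounds are for AUSOs, the setting of Gillmann's theorem. We do not claim that our orientations come from linear functions.

The upper bound is a case of a more general statement. The polytope $\DC_5(n+1)$ is covered by two copies of $\DC_4(n)$, which we call layers; see Definition~\ref{def:layered}.

\begin{theorem}\label{thm:layered}
For every $b$ there is a constant $K_b$ with the following property. If $P$ is layered over $\DC_4(n)$ with $b$ layers, then random edge takes at most $K_b\,n$ expected steps on every AUSO of $P$, from every starting vertex. This applies to $\DC_4(n)$, to $\DC_5(n+1)$, and to $\DC_4(n)\times Q$ for every simple polytope $Q$ with $b$ vertices.
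\end{theorem}

One cannot simply apply Gillmann's theorem to each layer. The walk may change layers many times, and one layer may carry it backwards relative to another.

Section~\ref{sec:prelim} collects the combinatorial tools, Section~\ref{sec:upper} proves Theorem~\ref{thm:layered}, and Section~\ref{sec:lower} gives the lower bounds. The main steps are as follows.

\subsection*{Forbidden quadrants}
Most of the graph of $\DC_4(n)$ is a square grid, and a typical vertex has one outgoing edge in each grid direction. We split an AUSO into an early and a late part and unfold each part into an $n\times n$ square. In the late part, no vertex later than a typical vertex $v$ lies in the quadrant behind $v$. The early part has the time-reversed property.

\subsection*{Bounding the running time}
We project the walk to $\DC_4(n)$. Apart from $O(n)$ steps, the projection follows a single AUSO and keeps its pair of directions. A long stretch of such steps either makes radial progress or moves sideways. The forbidden quadrants bound the sideways motion by the radial motion, and this estimate tolerates the exceptional steps.

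\subsection*{Counters and a clock}
The graph of $\DC_6(n)$ contains a three-dimensional grid. We use two coordinates as a counter and the third as a clock. While the clock runs, the two counter coordinates take turns moving forwards and backwards, so the counter advances only by diffusion. Each advance of order $\sqrt n$ reverses the clock, which gives order $\sqrt n$ runs of length order $n$. A counter with three coordinates can be held almost still, and several such counters can be nested.

\subsection*{Relation to earlier work}
From \cite{Gillmann06} we take the grid picture, the role of the large $2$-faces, and the observation that their sources precede their sinks. Lemma~\ref{lem:ladder} is a variant of Gillmann's lemma on the propagation of signs. Passing to the sinks of the fibers is the inherited orientation of Szab\'o and Welzl \cite{SW01}. The use of forbidden quadrants is analogous to length estimates for planar curves that avoid a backward cone \cite{DDD19}. Our nested counters use Klee--Minty reflections, and ideas from the product and reorientation constructions of Schurr and Szab\'o \cite{SS04}. None of these results is assumed in the proofs.

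\subsection{Notation}
We identify a face with its vertex set. An oriented edge is an \emph{arc}, written $u\to v$. The unit vectors of $\Z^2$ are $\pm e_1,\pm e_2$. Constants in asymptotic notation may depend on $d$ and $b$, and $n$ is assumed to be large.

\section{Preliminaries}\label{sec:prelim}

\subsection{Acyclic Unique Sink Orientations}
An AUSO of a simple polytope is an acyclic orientation of its graph with exactly one sink in every nonempty face, including the polytope itself. By \cite[Theorem~5]{JKK02}, an acyclic orientation is an AUSO as soon as every $2$-face has exactly one sink. An oriented polygon has as many sources as sinks, so the reverse of an AUSO is an AUSO.

A \emph{time function} of an AUSO is an injective real function $\tau$ on the vertices that increases along arcs. The source of a face is its earliest vertex, and the sink is its latest. Every vertex of a face has a directed path to the sink inside that face. Hence the vertices of a face that are later than a given time induce a connected graph.

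\subsection{Combinatorics of Dual Cyclic Polytopes}\label{sec:comb}
Choose real \emph{nodes} $t_0<\dots<t_{n-1}$. The polytope $\DC_d(n)$ is realized by the real polynomials $q$ of degree at most $d$ with
\begin{equation}\label{eq:poly}
q(t_i)\ge0\quad(0\le i<n),\qquad \sum_i q(t_i)=1.
\end{equation}
It is simple, and its facets are $f_i=\{q:q(t_i)=0\}$. By \emph{Gale's evenness condition} \cite[Theorem~0.7]{Ziegler95}, a set of $d$ indices defines a vertex if and only if an even number of its elements lie between any two indices outside the set.

Write $C=\DC_4(n)$ and read its facet indices modulo $n$. The vertices of $C$ are the unions of two disjoint pairs of cyclically consecutive indices. Put
\[
\Sigma=\{(x,y)\in\Z^2: 2\le y-x\le n-2\}.
\]
We say that $(x,y)\in\Sigma$ lies \emph{over} the vertex $f_x\cap f_{x+1}\cap f_y\cap f_{y+1}$. Join two points of $\Sigma$ if they differ by a unit vector. Also join $(x,y)$ to $(x+1,y+1)$ if $y-x\in\{2,n-2\}$. The four neighbors of a point then lie over the four neighbors of its vertex, so $\Sigma$ is a covering graph of the graph of $C$. A vertex is \emph{inner} if the points over it satisfy $3\le y-x\le n-3$.

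There are two kinds of $2$-faces.
\begin{itemize}
\item The \emph{small} faces are the $f_i\cap f_j$ with $2\le j-i\le n-2$. Such a face is the image of the triangle or quadrilateral $(\{i-1,i\}\times\{j-1,j\})\cap\Sigma$. Every lift of its boundary cycle to $\Sigma$ is closed.
\item The \emph{large} faces are the $F_i=f_i\cap f_{i+1}$. Any two of them intersect. The points over $F_i$ form one infinite path $\widetilde F_i$, namely
\begin{multline*}
\dots,(i-n+2,i),\dots,(i-2,i),\ (i-1,i+1),\\
(i,i+2),\dots,(i,i+n-2),\ (i+1,i+n-1),\ (i+2,i+n),\dots
\end{multline*}
Along this path $x+y$ increases strictly, by $n$ for each turn around $F_i$.
\end{itemize}
At an inner point $(x,y)$, the edges in the directions $\pm e_1$ lie over $F_y$ and those in the directions $\pm e_2$ lie over $F_x$.

\subsection{AUSOs on Dual Cyclic 4-Polytopes}
Fix an AUSO of $C$ with time function $\tau$. A vertex is \emph{ordinary} if it is inner and is neither the source nor the sink of a large face. At a point of $\Sigma$ over an ordinary vertex, the outgoing edges have directions $\sigma_1e_1$ and $\sigma_2e_2$ for a unique \emph{sign vector} $\sigma\in\{\pm1\}^2$.

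Let $\tau_0$ be the latest time of a source of a large face, and put
\[
W^-=\{v:\tau(v)<\tau_0\},\qquad W^+=\{v:\tau(v)>\tau_0\}.
\]

\begin{proposition}\label{prop:quadrant}
One can choose a point $\lambda(v)\in\Sigma$ over each $v\in W^-\cup W^+$ so that the following hold.
\begin{enumerate}
\item[(a)] Edges inside $W^-$ and edges inside $W^+$ are mapped to edges of $\Sigma$.
\item[(b)] On each of $W^-$ and $W^+$, each coordinate of $\lambda$ ranges over at most $n$ consecutive integers.
\item[(c)] Let $\tau(v)<\tau(w)$. Suppose that either $v,w\in W^+$ and $v$ is ordinary with sign vector $\sigma$ at $\lambda(v)$, or $v,w\in W^-$ and $w$ is ordinary with sign vector $\sigma$ at $\lambda(w)$. Then
\[
\sigma_j\bigl(\lambda_j(w)-\lambda_j(v)\bigr)>0\quad\text{for some } j\in\{1,2\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The set $W^+$ contains no source of a large face. Since any two large faces meet, every sink of a large face has time at least $\tau_0$, so $W^-$ contains no such sink. We use nothing else about $\tau_0$. By reversing the orientation it therefore suffices to treat $W^+$.

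(a) We define $\lambda$ in order of decreasing time, starting with any point over the global sink. Let $v$ be the next vertex. Each arc $v\to w$ proposes a value for $\lambda(v)$, namely the neighbor of $\lambda(w)$ over $v$. Two arcs $v\to w$ and $v\to w'$ span a $2$-face with source $v$, which must be small. Its other vertices form a path from $w$ to $w'$ that has already been lifted. Lifts of small faces are closed, so the two proposals agree.

(b) The set $\lambda(F_i\cap W^+)$ is connected, so it is a subpath of $\widetilde F_i$. It contains no two points over the same vertex, so $x+y$ varies on it by less than $n$. The same is true of $y-x$, and hence of $x$ and of $y$. Two points of $\lambda(W^+)$ whose first coordinates are congruent to $i$ modulo $n$ both lie on this subpath, so these coordinates are equal. As $\lambda(W^+)$ is connected, its first coordinates form an interval of at most $n$ integers. The second coordinate is treated in the same way.

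(c) Let $\lambda(v)=(x,y)$, and let $W'$ be the set of vertices later than $v$. The subpath $\lambda(F_y\cap W')$ of $\widetilde F_y$ contains $(x+\sigma_1,y)$ but not $(x,y)$. Therefore $\lambda(W')$ avoids the ray $\{(x-s\sigma_1,y):s\ge0\}$. Likewise it avoids the ray $\{(x,y-s\sigma_2):s\ge0\}$.

An edge of $\Sigma$ changes each coordinate by at most one. So an edge that leaves the closed quadrant spanned by these rays has an endpoint on one of them. The set $\lambda(W')$ is connected and contains the point $(x+\sigma_1,y)$ outside the quadrant. Hence it avoids the quadrant, which is the assertion.
\end{proof}

\subsection{Layered Polytopes}

\begin{definition}\label{def:layered}
A simple polytope $P$ is \emph{layered over $C$ with $b$ layers} if there are a map $\pi$ from its vertices to those of $C$ and $b$ faces, the \emph{layers}, with the following properties.
\begin{enumerate}
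\item The layers cover the vertices of $P$ and are pairwise disjoint outside $\pi^{-1}(f_0)$. On each layer, $\pi$ is a combinatorial isomorphism onto $C$.
\item The preimage of each face of $C$ is a face of $P$. The preimage of a vertex is called a \emph{fiber}.
\item Every edge of $P$ lies in a layer or in a fiber. It is called \emph{horizontal} or \emph{vertical}, respectively.
\item Let $vw$ be an edge of $C$ with $v,w\notin f_0$, and let $uu'$ be a vertical edge in $\pi^{-1}(v)$. Then $u$, $u'$ and their horizontal neighbors in $\pi^{-1}(w)$ form a quadrilateral $2$-face.
\end{enumerate}
\end{definition}

If $Q$ is a simple polytope with $b$ vertices, then $C\times Q$ is layered, with one layer for each vertex of $Q$. This includes $C$ itself.

\begin{lemma}\label{lem:five}
The polytope $\DC_5(n+1)$ is layered over $C$ with two layers.
\end{lemma}

\begin{proof}
Regard its vertices as $5$-subsets $A$ of $\{0,\dots,n\}$. By the evenness condition, $A$ contains $0$ or $n$. The facets $0$ and $n$ are the layers. Again by the evenness condition, they are mapped isomorphically onto $C$ by $A\mapsto(A\setminus\{0\})\bmod n$ and by $A\mapsto A\setminus\{n\}$. These maps agree where both are defined, and together they give $\pi$. The intersection of the layers is $\pi^{-1}(f_0)$.

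The preimage of the face with index set $T$ is the face with index set $T$ if $0\notin T$, and with index set $T\cup\{n\}$ otherwise. An edge whose index set $U$ contains neither $0$ nor $n$ joins $U\cup\{0\}$ to $U\cup\{n\}$, so it is vertical. Finally, the preimage of an edge disjoint from $f_0$ is a $2$-face with four vertices.
\end{proof}

Let $P$ be layered and carry an AUSO with time function $\tau$. For a vertex $v$ of $C$, let $v^*$ be the sink of its fiber, and put $\bar\tau(v)=\tau(v^*)$. The \emph{inherited orientation} directs the edges of $C$ towards larger $\bar\tau$.

\begin{lemma}\label{lem:inherit}
The inherited orientation is an AUSO. If $v\notin f_0$, then each horizontal edge at $v^*$ is oriented like its image in $C$.
\end{lemma}

\begin{proof}
A horizontal arc $v^*\to u$ gives $\bar\tau(\pi(u))\ge\tau(u)>\bar\tau(v)$, so its image leaves $v$. Thus, if $v$ is a sink of a face $F$, then $v^*$ is the sink of $\pi^{-1}(F)$. This proves uniqueness of sinks.

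Now let $v\notin f_0$, and let $u\to v^*$ be a horizontal arc with image $e$. It is the only horizontal edge at $v^*$ in the face $\pi^{-1}(e)$. So $v^*$ is the sink of this face, and $e$ is directed towards $v$.
\end{proof}

\section{Runtime Analysis of Random Edge on Layered Polytopes}\label{sec:upper}

Fix a layered polytope $P$ with $b$ layers, an AUSO with time function $\tau$, and a starting vertex. Put
\[
p=(5b)^{-b},\qquad c=b/p.
\]
All degrees are less than $5b$. So the walk follows any prescribed directed path of at most $b$ arcs from its current vertex with probability at least $p$. A directed path in a fiber has at most $b-1$ arcs.

\subsection{Regular Vertices}
Call a vertex $u$ of $P$ \emph{special} if
\begin{itemize}
\item $\pi(u)$ or one of its neighbors lies in $f_0$ or is not inner, or
\item $u$ is the source or the sink of a large face of a layer.
\end{itemize}
There are $O(n)$ special vertices, and the global sink is one of them.

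Let $u$ be nonspecial, and choose $\xi\in\Sigma$ over $\pi(u)$. For a unit vector $e$, write $u+e$ for the horizontal neighbor of $u$ that corresponds to $\xi+e$. The vertex $u$ is ordinary in its layer, so it has a sign vector. When we move along an edge of $P$, we move $\xi$ along with it.

An arc $u\to u'$ is \emph{critical} if some special vertex has its time in the closed interval $[\tau(u),\tau(u')]$. On a directed path, a given time belongs to the intervals of at most two arcs. Thus every directed path has $O(n)$ critical arcs.

\begin{lemma}\label{lem:ladder}
The two ends of a noncritical arc have the same sign vector.
\end{lemma}

\begin{proof}
Let $u\to u'$ be noncritical. Both ends are nonspecial. If the arc is horizontal, then the signs in its own direction agree, because $u'$ is not the sink of a large face.

So if the sign vectors differ, there is a unit vector $e$, not parallel to the arc, with $u\to u+e$ and $u'+e\to u'$. These four vertices form a $2$-face with sink $u'$. Hence $u+e$ is not a sink of that face, and
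\[
u\to u+e\to u'+e\to u'.
\]
The middle arc is again noncritical. Its ends are therefore nonspecial, which gives $u+e\to u+2e$ and $u'+2e\to u'+e$. We can now repeat the argument with the middle arc. This produces an infinite directed path $u\to u+e\to u+2e\to\cdots$ in a finite acyclic graph, a contradiction.
\end{proof}

Call $u$ \emph{regular} if it is not the global sink and no critical arc starts at $u$ or at a vertex reachable from $u$ by vertical arcs. Regular vertices are nonspecial.

\begin{lemma}\label{lem:regular}
If $u$ is regular, then $\pi(u)$ is ordinary in the inherited orientation and has the same sign vector as $u$. The expected number of irregular vertices on the walk is $O(n)$.
\end{lemma}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:ladder} along a vertical directed path from $u$ to the sink of its fiber, and then apply Lemma~\ref{lem:inherit}.

At an irregular vertex other than the global sink, one of the next $b$ arcs of the walk is critical with probability at least $p$. Each critical arc is counted in this way for at most $b$ vertices. So the expected number of such vertices is at most $b/p$ times the expected number of critical arcs on the walk.
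\end{proof}

\subsection{Coordinates}
Apply Proposition~\ref{prop:quadrant} to the inherited orientation and $\bar\tau$. This gives $\tau_0$, $W^\pm$ and $\lambda$. Let $o^-\in W^-$ be the global source of $C$ and $o^+\in W^+$ its global sink. The vertices of $P$ fall into three \emph{parts}: $\pi^{-1}(W^-)$, $\pi^{-1}(W^+)$, and the one remaining fiber. Define
\[
X(u)=\lambda(\pi(u))-\lambda(o^\pm),\qquad \rho(u)=\pm\|X(u)\|_1\qquad\text{if }\pi(u)\in W^\pm .
\]
On the remaining fiber put $X=0$ and $\rho=0$. That fiber contains no regular vertex, by Lemma~\ref{lem:regular}. We always have $\|X\|_1\le2n$.

A step between different parts is a \emph{jump}. A jump changes $\rho$ by at most $4n$, any other horizontal step changes it by at most $2$, and a vertical step leaves it fixed.

\begin{lemma}\label{lem:jumps}
The number $J$ of jumps satisfies $\E J\le 2c+1$.
\end{lemma}

\begin{proof}
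Call $u$ \emph{stray} if $\tau(u)\le\tau_0\le\bar\tau(\pi(u))$. From a stray vertex, the walk moves vertically to the sink of its fiber with probability at least $p$. All vertices after that sink have time greater than $\tau_0$ and are not stray. So each stray visit is among the last $b$ stray visits with conditional probability at least $p$. The expected number of stray visits is therefore at most $c$.

A vertex that is not stray lies in $\pi^{-1}(W^-)$ if its time is less than $\tau_0$, and in $\pi^{-1}(W^+)$ otherwise. Hence at most one jump has no stray endpoint.
\end{proof}

\subsection{Blocks}
Fix an integer $B$, depending only on $b$, with
\begin{equation}\label{eq:B}
34\sqrt{B+c}+68c\le B/2.
\end{equation}
Cut the walk into consecutive \emph{blocks}. A block ends at the first moment at which it has at least $B$ horizontal steps and the walk is at the sink of a fiber. It also ends if the walk does. Let $M$ be the number of blocks, and let block $k$ run from $u_{k-1}$ to $u_k$.

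Let $Y_k$ be the number of steps of block $k$ after its $B$th horizontal step, or $0$ if there is no such step. From any vertex, the sink of a fiber is reached within $b$ steps with probability at least $p$. So, conditional on the walk up to $u_{k-1}$, the expectation of $Y_k$ is at most $c$.

Among the steps of block $k$ that start at regular vertices, count those in direction $\pm e_1$ with weight $1$ and those in direction $\pm e_2$ with weight $-1$. Directions are taken at the points chosen by $\lambda$, and vertical steps have weight $0$. Let $Z_k$ be the total weight. A regular vertex has exactly one outgoing arc of each nonzero weight, so the weights are martingale differences. Consequently the conditional expectation of $Z_k^2$ is at most $B+c$. Whether block $k$ exists is known at its start, and thus
\begin{equation}\label{eq:noise}
\E\sum_{k=1}^M Y_k\le c\,\E M,\qquad \E\sum_{k=1}^M|Z_k|\le\sqrt{B+c}\;\E M.
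\end{equation}

A block is \emph{clean} if it is not the first block, contains no jump, and all its vertices are regular and satisfy $X_1X_2\ne0$. Let $D$ be the number of other blocks. Only $O(n)$ vertices satisfy $X_1X_2=0$, by Proposition~\ref{prop:quadrant}(b), and each vertex lies in at most two blocks. Lemmas~\ref{lem:regular} and~\ref{lem:jumps} therefore give
\begin{equation}\label{eq:dirty}
\E D=O(n).
\end{equation}

We compare the number of clean blocks with the variation
\[
\Gamma=\sum_{k=1}^M|\rho(u_k)-\rho(u_{k-1})|.
\]

\begin{proposition}\label{prop:blocks}
Every walk satisfies
\begin{align}
\Gamma&\le4n+2\sum_k|Z_k|+4BD+4\sum_kY_k+8nJ,\label{eq:var}\\
B(M-D)&\le64n+17\,\Gamma.\label{eq:count}
\end{align}
\end{proposition}

\begin{proof}
Consider a clean block $k$. It does not contain the global sink, so it has at least $B$ horizontal steps. Both its ends are sinks of fibers. Its sign vector $\sigma$ is constant by Lemma~\ref{lem:ladder}, and $X$ stays in one open quadrant. In the part and the quadrant of the block, $\rho$ is a linear function of $X$ with coefficients $\pm1$.

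Let $u$ be a vertex of the block. By Lemma~\ref{lem:regular}, we may apply Proposition~\ref{prop:quadrant}(c) to the pair $(\pi(u),o^+)$ or to the pair $(o^-,\pi(u))$. It gives an index $j$ with $\sigma_jX_j(u)<0$ in the first case and $\sigma_jX_j(u)>0$ in the second. In either case, steps in direction $\sigma_je_j$ lower $\rho$. There are now two possibilities.
\begin{itemize}
\item The block is \emph{radial}: steps in both directions lower $\rho$. Then $\rho$ decreases by at least $B$ over the block.
\item The block is \emph{tangential}: $\rho=\pm(\sigma_1X_1-\sigma_2X_2)$ in its part and quadrant. Then $\rho$ changes by $\pm Z_k$ over the block.
\end{itemize}
Hence the positive terms among the differences $\rho(u_k)-\rho(u_{k-1})$ sum to at most
\[
\sum_k|Z_k|+2BD+2\sum_kY_k+4nJ.
\]
The sum of all these differences is at least $-4n$. This proves \eqref{eq:var}.

There are at most $\Gamma/B$ radial blocks. Sort the tangential blocks by their part, quadrant and sign vector. This gives $2\cdot4\cdot2=16$ classes. Fix one class and put $\eta=\sigma_1X_1+\sigma_2X_2$. Each block of the class raises $\eta$ by at least $B$.

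Let $u$ be the end of one block of the class, and let $u'$ be the start of the next one. Both are sinks of fibers, so either $u=u'$ or $\bar\tau(\pi(u))<\bar\tau(\pi(u'))$. Both have sign vector $\sigma$. Put $\alpha_j=\sigma_j(X_j(u')-X_j(u))$. Proposition~\ref{prop:quadrant}(c) gives $\max(\alpha_1,\alpha_2)\ge0$, and so
\[
\eta(u')-\eta(u)=\alpha_1+\alpha_2\ge-|\alpha_1-\alpha_2|=-|\rho(u')-\rho(u)|.
\]
Thus $\eta$ loses at most $\Gamma$ in total between the blocks of the class. Since $|\eta|\le2n$, the class has at most $(4n+\Gamma)/B$ blocks. Adding the $16$ classes and the radial blocks proves \eqref{eq:count}.
\end{proof}

\subsection{Proving the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:layered}]
Insert \eqref{eq:var} into \eqref{eq:count} and take expectations. With \eqref{eq:noise} we obtain
\[
B\,\E M\le\bigl(34\sqrt{B+c}+68c\bigr)\E M+69B\,\E D+132n+136n\,\E J.
\]
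By \eqref{eq:B}, \eqref{eq:dirty} and Lemma~\ref{lem:jumps}, this gives $\E M=O(n)$. The expected number of horizontal steps is at most $(B+c)\E M$, and at most $b-1$ vertical steps occur in a row. So the expected length of the walk is $O(n)$. The polytopes listed in the theorem are layered by Lemma~\ref{lem:five} and the remark preceding it.
\end{proof}

\section{Slow Orientations in Dimension Six and Above}\label{sec:lower}

\subsection{Grids in Dual Cyclic Polytopes}
Consider the grid graph on $\{0,\dots,m\}^k$. Call an orientation of it \emph{admissible} if
\begin{enumerate}
\item[(A1)] it is acyclic;
\item[(A2)] on each axis-parallel line, all edges point towards one integer \emph{target} value of the coordinate, which may lie outside $\{0,\dots,m\}$;
\item[(A3)] each unit square has two opposite edges pointing the same way.
\end{enumerate}

\begin{lemma}\label{lem:embed}
Let $d\ge2k$ and $n\ge km+2d+1$. Then $\{0,\dots,m\}^k$ is an induced subgraph of the graph of $\DC_d(n)$, and each admissible orientation of it extends to an AUSO in which no arc leaves the grid.
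\end{lemma}

\begin{proof}
We use the realization \eqref{eq:poly} with the following nodes, where $\varepsilon>0$ is small:
\begin{itemize}
\item $d-2k$ \emph{initial} nodes, which are negative integers;
\item for $j=1,\dots,k$, a \emph{cluster} of nodes $j+i\varepsilon$ with $0\le i\le m+1$;
\item $n-d-km\ge d+1$ \emph{final} nodes $k+1,k+2,\dots$.
\end{itemize}
Let $\varphi(q)$ be the sum of the values of $q$ at the initial and cluster nodes. We let $\varepsilon\to0$ with $n$ fixed.

A vertex $q$ has $d$ roots among the nodes, so some final node is not a root. The normalization in \eqref{eq:poly} therefore makes its leading coefficient $\Theta(1)$ in absolute value. If every initial node is a root and every cluster contains two roots, then $\varphi(q)=O(\varepsilon^2)$. Otherwise an initial node is not a root or some cluster has at most one root, and $\varphi(q)=\Omega(\varepsilon)$.

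Let $G$ be the set of vertices of the first kind. By the evenness condition, the two roots in each cluster are consecutive nodes, and all such choices occur. So $G$ induces the grid $\{0,\dots,m\}^k$, and each face that meets $G$ meets it in a product of intervals. For small $\varepsilon$, minimizing a generic perturbation of $\varphi$ gives an AUSO in which no arc leaves $G$.

Replace the orientation inside $G$ by the admissible one. The result is acyclic, and faces disjoint from $G$ are unaffected. A face that meets $G$ had its only sink in $G$, so it still has no sink outside $G$. It remains to show that every product of intervals has a unique sink.

By (A2), two arcs leaving a vertex span a unit square. By (A3), their heads have directed paths to a common vertex within this square. Newman's lemma \cite{Newman42} says that a finite connected acyclic digraph has a unique sink if any two out-neighbors of a vertex can reach a common vertex. This completes the proof.
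\end{proof}

On an admissible grid, a vertex has at most one outgoing arc per coordinate. We may therefore run random edge as follows: repeatedly \emph{pick} a coordinate, uniformly and independently, and move it if it has an outgoing arc. Idle picks are not counted as steps.

\subsection{Counters}
Let $g\ge2$, and let $S$ divide $m$. A \emph{counter} of width $S$ is a point $x\in\{0,\dots,m\}^g$. Put $\beta_i=\lfloor x_i/S\rfloor$, and call $\val(x)=\min_i\beta_i$ the \emph{value} of the counter. For each choice of a \emph{leader} $\ell\in\{1,\dots,g\}$, define an orientation $O_\ell$ by the targets
\begin{equation}\label{eq:targets}
S\bigl(1+\min_{i\ne\ell}\beta_i\bigr)\ \text{ for }x_\ell,\qquad S\beta_\ell\ \text{ for each }x_i\text{ with }i\ne\ell.
\end{equation}
The coordinates other than the leader are the \emph{followers}. No target depends on its own coordinate.

\begin{lemma}\label{lem:counter}
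Each $O_\ell$ is admissible, and none of its arcs decreases the value.
\end{lemma}

\begin{proof}
A coordinate that moves down stays at or above its target, and all targets are at least $S\val(x)$. So the value never decreases.

On a directed cycle the value would be a constant $j$. At a vertex of value $j$, the leader can only move towards $(j+1)S$. Indeed, if $\beta_\ell=j$ its target is at least $(j+1)S$, and otherwise its target equals $(j+1)S$. So the leader is constant on the cycle. Then the followers have constant targets, and there is no cycle.

For (A3), note that followers do not affect each other's targets. Consider a square spanned by the leader and a follower $x_i$. It can violate (A3) only if $\beta_\ell$ takes two values $a,a+1$ on it and $\beta_i$ takes two values $a',a'+1$. The leader's edge then points up exactly when $\min_{h\ne\ell}\beta_h\ge a$. So the leader's two edges can disagree only if $a=a'+1$. The follower's edge points up exactly when $\beta_\ell\ge a'+1$. So the follower's two edges can disagree only if $a=a'$. These conditions exclude each other.
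\end{proof}

Let $c_j=(jS,\dots,jS)$ for $0\le j\le m/S$. Suppose that a counter starts at $c_j$ with $j<m/S$ and moves along arcs, while the leader changes arbitrarily. Call $x_i-jS$ the \emph{offset} of coordinate $i$. By \eqref{eq:targets}, the following rules apply until the counter reaches $c_{j+1}$.
\begin{enumerate}
\item[(C1)] If the leader has offset less than $S$, then the leader moves up, and the followers move down until their offsets are $0$.
\item[(C2)] If the leader has offset $S$, then it waits, and the followers move up until their offsets are $S$.
\end{enumerate}
Thus the offsets stay between $0$ and $S$, and the value increases exactly on arrival at $c_{j+1}$. At $c_{m/S}$ the counter has no outgoing arc, and we call it \emph{full}.

Now take $r$ counters with $g$ coordinates each and widths $S_1,\dots,S_r$. Add one more coordinate $z\in\{0,\dots,m\}$, the \emph{clock}. Given a function $\ell(z)$, orient $\{0,\dots,m\}^{gr+1}$ as follows.
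\begin{itemize}
\item Treat the counters in the order $j=r,\dots,1$. Counter $j$ is \emph{mirrored} if $\val_{j+1}+\dots+\val_r$ is odd, which means that each of its coordinates $x_i$ is read as $m-x_i$. In this reading, let $\val_j$ be its value, and orient its edges by $O_{\ell(z)}$.
\item The clock moves up if $\val_1+\dots+\val_r$ is even, and down otherwise.
\end{itemize}

\begin{lemma}\label{lem:machine}
This orientation is admissible.
\end{lemma}

\begin{proof}
Condition (A2) holds by construction. On a directed cycle, $\val_r$ is constant by Lemma~\ref{lem:counter}. Then so are $\val_{r-1},\dots,\val_1$ in turn. Hence the clock has a constant direction and cannot move. The leader is therefore fixed, and Lemma~\ref{lem:counter} excludes the cycle.

Squares within one counter satisfy (A3). In a square involving counters $i<j$, the two edges of counter $j$ point the same way. Finally, consider a square spanned by the clock and an edge of a counter. If this edge does not change the value of its counter, the two clock edges point the same way. If it does, both of its copies point towards the larger value, whichever coordinate leads.
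\end{proof}

In both constructions below, the walk starts at the origin.

\subsection{One Counter with Two Coordinates}

\begin{proposition}\label{prop:six}
For $m=36s^2$ with an even integer $s\ge2$, the grid $\{0,\dots,m\}^3$ has an admissible orientation on which random edge takes at least $m^{3/2}/48$ expected steps.
\end{proposition}

\begin{proof}
Take $r=1$, $g=2$, $S=36s=6\sqrt m$ and $\ell(z)=1+(z\bmod2)$. The counter passes through $c_0,\dots,c_s$. Call the part of the walk from its arrival at $c_j$ to its arrival at $c_{j+1}$ \emph{stage} $j$.

A stage is \emph{favorable} if at its start the clock has room for at least $m/2$ steps in its direction. This direction is constant within a stage and alternates between stages. So an unfavorable stage is followed by a favorable one, and at least $s/2$ of the $s$ stages are favorable.

Condition on the walk up to the start of a favorable stage, and fix one coordinate of the counter. For $1\le i\le m/2$, let $G_i$ be the number of its picks between the $(i-1)$st and the $i$th pick of the clock, counted from the start of the stage. The $G_i$ are independent geometric variables with mean $1$ and variance $2$. Put $U_0=0$ and $U_i=\sum_{h\le i}(-1)^hG_h$. Then $|\E U_i|\le1$, and Kolmogorov's inequality gives
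\[
\Pr\Bigl[\max_i|U_i|\ge2\sqrt m+1\Bigr]\le\frac{m}{4m}=\frac14.
\]

As long as both offsets are below $S$, each of these clock picks moves the clock and exchanges the leader. By (C1), the offset of our coordinate then alternately rises by $G_i$ and falls by $G_i$, except that it is stopped at $0$. So it is at most $2\max_i|U_i|$. With probability at least $1/2$, this bound is less than $4\sqrt m+2\le S$ for both coordinates. In that event the clock makes at least $m/2$ steps during the stage.

The expected total is therefore at least $\frac s2\cdot\frac12\cdot\frac m2=m^{3/2}/48$.
\end{proof}

\subsection{Several Counters with Three Coordinates}

\begin{proposition}\label{prop:many}
If $r\ge1$ and $d\ge6r+2$, then $R_d(n)=\Omega(n^{r+1}/\log^rn)$.
\end{proposition}

\begin{proof}
Let $L=\lceil\gamma\log n\rceil$ for a large constant $\gamma=\gamma(r)$. Take
\[
g=3,\qquad S_j=10^jL,\qquad \ell(z)=1+\bigl(\lfloor z/L\rfloor\bmod3\bigr).
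\]
Let $m$ be the largest multiple of $2S_r$ with $(3r+1)m+2d+1\le n$. By Lemmas~\ref{lem:embed} and~\ref{lem:machine}, it suffices to study the walk on the grid.

A \emph{round} consists of the picks after the $i$th pick of the clock up to and including its $(i+L)$th pick, for some $i\ge0$. Restricted to the clock and one other coordinate, the picks are fair coin tosses. By the Chernoff bound and a union bound, the following holds with probability at least $1/2$: in every round with $i\le n^{r+2}$, each counter coordinate is picked between $0.9L$ and $1.1L$ times. We assume this from now on.

We show that the walk alternates between \emph{trips}, in which the clock moves from one end of its range to the other, and \emph{pauses}. The invariant is that, at the start of each trip, all offsets of counter $j$ are at most $S_j/2$. Full counters have offsets $0$ and do not move.

\emph{Trips.} The three coordinates of a counter lead in cyclic order. Each term of leadership is a round, except that the first and last terms may be only parts of rounds. By (C1), an offset rises by at most $1.1L$ in a term in which its coordinate leads. Between two such terms it falls by at least $1.8L$ or reaches $0$. So the offsets of counter $j$ never exceed $S_j/2+1.1L<S_j$. No value changes, and the clock completes its trip. The trip has at least $m/L$ terms, while $S_r/L$ is constant. For large $n$, all offsets are therefore at most $1.1L$ at its end.

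\emph{Pauses.} Now the clock is idle and the leader is fixed. If all counters are full, the walk is over. Otherwise let $j$ be the least index of a counter that is not full. By (C1) and (C2), its value increases within $2\lceil S_j/(0.9L)\rceil\le3S_j/L$ rounds. Until then the offsets of each counter $i>j$ stay at most $1.1L+3.3S_j\le S_i/2$, so these counters keep their values.

When $\val_j$ increases, the reading of counter $j-1$ is reversed, if $j>1$. This takes that counter from full to $c_0$. Its value changes by the even number $m/S_{j-1}$, so the same happens to counters $j-2,\dots,1$, and the direction of the clock is reversed. Counters $1,\dots,j$ now have offsets $0$. The invariant holds, and the next trip begins.

Thus $(\val_r,\dots,\val_1)$ runs through all its possible values in lexicographic order, with one trip for each. Fewer than $n^{r+2}$ picks of the clock are used, so our assumption covers the whole walk. The number of steps is at least
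\[
m\prod_{j=1}^r\frac m{S_j}=\Omega\bigl(n^{r+1}/\log^rn\bigr).\qedhere
\]
\end{proof}

\subsection{Proving the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $d\le3$ there are at most $2n$ vertices. For $d=4$ and $d=5$ the upper bound is Theorem~\ref{thm:layered}. Lemma~\ref{lem:embed}, applied with $k=1$ to a directed path, gives $R_d(n)=\Omega(n)$ for all $d\ge2$. This proves (a).

For (b), choose the largest even $s$ with $108s^2+2d+1\le n$, and combine Proposition~\ref{prop:six} with Lemma~\ref{lem:embed} for $k=3$. Part (c) is Proposition~\ref{prop:many}.
\end{proof}

\section{Remarks}

\subsection{Products of Polygons}
Gillmann \cite{Gillmann06} also outlines a linear bound for products of two polygons. That bound does not extend to three factors.

Take $k$ polygons with $m+3$ vertices each. Realize each so that $m+1$ consecutive vertices have height in $[0,1/(2k)]$ and the other two have height at least $1$. Minimizing a generic perturbation of the sum of the heights gives an AUSO of the product in which no arc leaves a grid $\{0,\dots,m\}^k$. Faces meet this grid in products of intervals, so the proof of Lemma~\ref{lem:embed} applies. Hence products of three polygons with $n$ facets in total have AUSOs that force $\Omega(n^{3/2})$ expected steps. Products of $3r+1$ polygons have AUSOs that force $\Omega(n^{r+1}/\log^rn)$.

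\subsection{Conclusion}
In our results, the linear bound depends on the number of long grid directions in the graph. It survives when a fixed polytope is added as a factor to the two directions of $\DC_4(n)$, and it fails with a third long direction.

Two questions remain open. The first is the exact order of $R_d(n)$ for $d\ge6$. Theorem~\ref{thm:main} and the number of vertices place the exponent between $\max\{3/2,\lfloor(d+4)/6\rfloor\}$ and $\lfloor d/2\rfloor$, and we do not know whether $3/2$ is correct for $d=6$. The second is whether a linear objective function on some realization of a dual cyclic polytope of fixed dimension can make random edge superlinear.

\end{document}
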